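# Truncating Gaussian regularization under hard pointwise constraints: the critical order is $d/2+2N$

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Gaussian kernel is the Green's function of a differential operator of infinite order. The variational theory of learning with hard and soft pointwise constraints reaches it by truncating that operator after $k$ derivatives. It is determined here how large $k$ must be for the truncated problem to reproduce the Gaussian one. For hard constraints on $N$ arbitrary points of $\mathbb R^d$, the answer is $k=d/2+2N+O(\sqrt{d+N\log N})$, whatever the number of soft constraints. For fixed $d$ and $k=2N+s\sqrt{2N}$, the worst-case ratio of the two optimal interpolation costs tends to $1/\Phi(s)$, where $\Phi$ is the normal distribution function. If the coefficient 2 is lowered, the two learners can predict nearly 1 and nearly 0 at the same point. The critical order is identified with the best constant in the Bernstein inequality for sums of $N$ shifted Gaussians. This constant is found asymptotically, uniformly in the dimension, by a comparison with the Gaussian unitary ensemble.

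**Index Terms**—Hard and soft constraints, infinite-order regularization, Gaussian kernel, Bernstein inequalities, random matrices.

## I. INTRODUCTION

Regularization by differential operators turns learning into a problem of the calculus of variations, in which the kernel appears as a Green's function. Gnecco, Gori, Melacci, and Sanguineti [1] developed this view for agents that must satisfy some pointwise constraints exactly and may violate others at a price. Their representer theorem is set in a Sobolev space of finite order $k$. The Gaussian kernel, used in their numerical examples, corresponds instead to an operator of infinite order [2], [3]. The link proposed in [1, Section VI] is to truncate that operator, since for large $k$ the resulting Green's function is close to the Gaussian.

We ask how large $k$ has to be for the *optimal solutions* to be close. Closeness of the kernels does not settle the question. Their Fourier transforms, normalized to 1 at the origin, differ by at most $2^{-k}$ [4]. However, hard constraints involve the inverse of a Gram matrix, whose smallest eigenvalue can be arbitrarily small. It is therefore not evident that one value of $k$ serves all sets of $N$ points. We show that such a value exists and locate it: beyond the $d/2$ derivatives required by the Sobolev embedding, each point carrying hard constraints costs two derivatives.

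The closest earlier results belong to approximation theory. A Bernstein inequality for Gaussian networks with separated centers was proved in [5]. In one dimension, Erdélyi [6] removed the separation assumption and obtained $\|F'\|\le C\sqrt N\|F\|$ for sums $F$ of $N$ shifted Gaussians, with an unspecified constant. Erdélyi, Musco, and Musco [7, Theorem 1] showed that, under the standard Gaussian weight on the line, a sum of $N$ imaginary exponentials has negligible mass beyond the radius $6\sqrt2\sqrt N$. For polynomials of degree $N$, the corresponding radius is $2\sqrt N$ [8]. On an interval, extrapolation bounds for exponential sums with the optimal exponent up to a constant factor were recently given in [9]. The ill-conditioning of Gaussian kernel machines and their ability to extrapolate are examined in [10].

Compared to [6] and [7], we obtain the sharp leading constants and treat all dimensions at once. The radius $6\sqrt2\sqrt N$ is reduced to the polynomial value $2\sqrt N$, and the dimension enters the squared Bernstein constant only through the additive term $d/2$, up to an error $o(N)$. To our knowledge, the truncation order required by hard constraints has not been studied before.

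Section II states the truncated problem and reduces its accuracy to a single quantity. Section III shows that this quantity has a cutoff at a critical order, which is computed in Section IV. Section V describes what goes wrong below it. Section VI treats two cases from [1], and Section VII lists what remains open. All proofs are in the Appendix.

## II. FORMULATION OF THE TRUNCATED LEARNING PROBLEM

We rescale the inputs so that the Gaussian has unit width. Throughout, $k$ is either an integer larger than $d/2$ or $\infty$, and $N\ge1$. The operators of [1, Section VI] are
$$L^{(k)}:=e_k(-\Delta/2),\qquad e_k(t):=\sum_{j=0}^k\frac{t^j}{j!}.$$
We call $k$ the *order* of the truncation. Let $\nu_d$ be the standard Gaussian measure on $\mathbb R^d$. For a frequency $\xi\in\mathbb R^d$ we write $t:=|\xi|^2/2$. Denoting by $\mathrm{Poi}(t)$ a Poisson variable with mean $t$, we set
$$R_k(t):=\frac{e^t}{e_k(t)}=\frac1{\mathbb P\{\mathrm{Poi}(t)\le k\}}\ge1 .$$
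Up to the factor $(2\pi)^{d/2}$, the free-space Green's function of $L^{(k)}$ is
$$g_k(x):=\int e^{ix\cdot\xi}R_k(t)\,d\nu_d(\xi),\tag{1}$$
so that $g_\infty(x)=e^{-|x|^2/2}$. Its reproducing kernel Hilbert space $\mathcal H_k$ consists of the real functions
$$u(x)=\int e^{ix\cdot\xi}\varphi(\xi)\,d\nu_d(\xi),\qquad \|u\|_{(k)}^2:=\int\frac{|\varphi|^2}{R_k}\,d\nu_d<\infty .\tag{2}$$
For finite $k$, this space is $W^{k,2}(\mathbb R^d)$. For a vector $f$ of $n$ tasks, we let $\|f\|_{(k)}^2:=\sum_j\|f_j\|_{(k)}^2$.

Let $\mathcal X_H$ be a set of $N$ points, and let $\mathcal C\subseteq\mathbb R^{nN}$ be nonempty and closed. Let $\mathcal X_S$ be a finite set of points $x$ with labels $y_x$, and let $\mu\ge0$. We assume that the loss $V$ is non-negative and that $\sqrt{2V(\cdot,y)}$ is 1-Lipschitz. This holds for the quadratic loss $\frac12|z-y|^2$ and, after rescaling $\mu$, for every non-negative loss with a uniformly Lipschitz gradient. The next problem is the one of [1], with the order made explicit.

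**Problem LMPC($k$) (Learning with Mixed hard/soft Pointwise Constraints at order $k$).** Minimize
$$\mathcal E_k(f):=\frac12\|f\|_{(k)}^2+\frac{\mu}{|\mathcal X_S|}\sum_{x\in\mathcal X_S}V(f(x),y_x)$$
over $f\in\mathcal H_k^n$, subject to $(f(x))_{x\in\mathcal X_H}\in\mathcal C$.

We denote the optimal value by $\mathcal E_k^o$. The problem is called *convex* if $\mathcal C$ and $V(\cdot,y)$ are convex. In that case it has a unique optimal solution $f_k^o$.

**Definition II.1.** For finite $k$, the *distortion* $\kappa(k,N,d)\in[1,\infty]$ is the least $\kappa$ such that the Gram matrices $G_k:=[g_k(x_j-x_l)]$ satisfy $G_k\preceq\kappa\,G_\infty$ on every set of at most $N$ points of $\mathbb R^d$.

For $n=1$, $\mu=0$, and the constraints $f(x_j)=y_j$, one has $\mathcal E_k^o=\frac12y^\top G_k^{-1}y$. Hence $\kappa$ is exactly the supremum of $\mathcal E_\infty^o/\mathcal E_k^o$ over such interpolation problems. It also controls all the other instances.

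**Proposition II.2.** *Let $\varepsilon:=\kappa(k,N,d)-1$ be finite and $\rho:=(\sqrt{1+\varepsilon}+2\sqrt{\mu\varepsilon})^2$. Then the following hold.*

*(i) $\mathcal E_k^o\le\mathcal E_\infty^o\le\rho\,\mathcal E_k^o$.*

*(ii) If the problem is convex, then*
$$\sup_{x\in\mathbb R^d}|f_k^o(x)-f_\infty^o(x)|^2\le2(\rho-1)\,\mathcal E_\infty^o .$$

The factor $\rho$ does not depend on the number of soft constraints, the number of tasks, or the positions of the points.

## III. EXISTENCE OF A CRITICAL ORDER

For each task, the reaction of the hard constraints in the sense of [1] is a combination of $N$ point masses. Its Fourier transform is an exponential sum. Accordingly, let $\mathcal T_{N,d}$ be the set of functions
$$p(\xi)=\sum_{j=1}^Nc_je^{ix_j\cdot\xi},\qquad \int|p|^2d\nu_d=1,$$
with distinct $x_j\in\mathbb R^d$ and $c_j\in\mathbb C$ (zero coefficients are allowed). We write $\mathbb P_p$ and $\mathbb E_p$ for probability and expectation when $\xi$ has the law $|p|^2\nu_d$. By (1),
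$$\kappa(k,N,d)=\sup_{p\in\mathcal T_{N,d}}\mathbb E_pR_k(t).\tag{3}$$

**Definition III.1.** The *critical order* is $a(N,d):=\sup_{p\in\mathcal T_{N,d}}\mathbb E_p\,t$.

The choice $p=1$ gives $a(N,d)\ge d/2$. Finiteness follows from Theorem IV.1 below. By Plancherel's theorem and the substitution $\xi\mapsto\xi/\sqrt2$, the critical order is also the best constant in the Bernstein inequality
$$\|\nabla F\|_{L^2}^2\le a(N,d)\,\|F\|_{L^2}^2,\qquad F=\sum_{j=1}^Nc_j\,g_\infty(\cdot-x_j).\tag{4}$$

**Theorem III.2 (Cutoff).** *Let $a:=a(N,d)$ and $\kappa:=\kappa(k,N,d)$. Then the following hold.*

*(i) $\kappa\ge1/\mathbb P\{\mathrm{Poi}(a)\le k\}$.*

*(ii) If $k\ge a+3\sqrt k$, then $\kappa\le1+6\exp\left(-\frac{(k-a)^2}{4k}\right)$.*

*(iii) Along any sequence of triples $(k,N,d)$, one has $\kappa\to1$ if and only if $(k-a)/\sqrt a\to+\infty$.*

## IV. THE VALUE OF THE CRITICAL ORDER

### A. Comparison with coalescing points

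When the points $x_j$ coalesce on a line, the exponential sums degenerate into polynomials of degree less than $N$, as in the flat limit of kernel interpolation [11]. The next theorem shows that this configuration is extremal. Let
$$M_N(h):=e^{h^2/2}\sum_{j=0}^{N-1}\binom N{j+1}\frac{h^{2j}}{j!}.$$

**Theorem IV.1.** *(i) Let $x_1,\dots,x_N$ be distinct real numbers, and let $p_1,\dots,p_N$ be an orthonormal basis of $\mathrm{span}\{e^{ix_j\xi}\}$ in $L^2(\nu_1)$. Then, for all $h\in\mathbb R$,*
$$\sum_{j=1}^N\mathbb E_{p_j}e^{h\xi}\le M_N(h),$$
*with equality in the limit $x_1,\dots,x_N\to0$.*

*(ii) For all $d$, $p\in\mathcal T_{N,d}$, and $h\in\mathbb R^d$,*
$$\mathbb E_pe^{h\cdot\xi}\le M_N(|h|)\le N\exp\left(2\sqrt N|h|+|h|^2/2\right).\tag{5}$$

In particular, $\mathbb P_p\{v\cdot\xi>2\sqrt N+r\}\le Ne^{-r^2/2}$ for every unit vector $v$ and every $r\ge0$.

### B. Two derivatives per point

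Formula (5) controls one direction at a time. The next theorem shows that $N$ points cannot gain substantially by using several directions together.

**Theorem IV.2 (Critical order for hard pointwise constraints).** *There is an absolute constant $C$ such that, for all $N$ and $d$,*
$$\frac d2+2N-CN^{1/3}\le a(N,d)\le\frac d2+2N+C\sqrt{N\log N}.$$

**Corollary IV.3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $N$ and $d$, the least order $k_\varepsilon$ with $\kappa(k_\varepsilon,N,d)\le1+\varepsilon$ satisfies*
$$\left|k_\varepsilon-\frac d2-2N\right|\le C_\varepsilon\sqrt{d+N\log N}.$$

In fixed dimension, the transition can be described exactly.

**Theorem IV.4 (Limit profile).** *Let $d$ be fixed, $N\to\infty$, and $(k-2N)/\sqrt{2N}\to s\in\mathbb R$. Then $\kappa(k,N,d)\to1/\Phi(s)$.*

For instance, at $k=2N$ the worst effect of the truncation is asymptotically to halve the optimal interpolation cost.

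**Remark IV.5.** The same constant compares Gaussian kernels of different widths. By Lemma A.2 with $\theta=1/(1-\tau)$, any $N$ points satisfy
$$\left[e^{-\theta|x_j-x_l|^2/2}\right]\preceq\theta^{\,a(N,d)-d/2}\left[e^{-|x_j-x_l|^2/2}\right],\qquad\theta\ge1 .$$
Differentiation at $\theta=1$ shows that the exponent is optimal. By Theorem IV.2, it equals $(2+o(1))N$, uniformly in $d$.

## V. FAILURE BELOW THE CRITICAL ORDER

Theorem III.2 (i) concerns optimal values on the worst set of points. The next result shows that the predictions separate as well, and that this happens on every set contained in a segment that is not too long.

**Theorem V.1.** *For every $\delta\in(0,1)$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $d\ge1$, and*
$$d/2<k\le d/2+(2-\delta)N .$$
*Let $\mathcal X_H$ be any set of $N$ points on a segment of length at most $c\sqrt N$. Then there is $x^*\in\mathbb R^d$ such that, for $n=1$, $\mu=0$, and the hard constraints $f(x)=g_\infty(x-x^*)$, $x\in\mathcal X_H$, one has*
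$$\|f_\infty^o\|_{(\infty)}\le1,\qquad f_\infty^o(x^*)\ge1-e^{-cN},\qquad\sup_{x\in\mathbb R^d}|f_k^o(x)|\le e^{-cN}.$$

**Remark V.2.** The point $x^*$ lies at a distance slightly below $\sqrt N$ from the data, so the labels are exponentially small. The Gaussian learner recovers a distant bump from the exact values of its tail, whereas the truncated learner does not. The effect depends on the constraints being hard. With soft constraints only and fixed $\mu$, Proposition II.2 applies with $N=1$ and $\mathcal C=\mathbb R^n$, and $k-d/2\gg\sqrt d$ suffices.

## VI. CASE STUDIES

### A. Exact interpolation of supervised examples

Consider the hard bilateral constraints of [1, Section VIII-A] with $\mu=0$, and let $a:=a(N,d)$. Here $\rho=\kappa$. For $k\ge a+3\sqrt k$, all points and labels satisfy
$$\sup_x|f_k^o(x)-f_\infty^o(x)|\le\sqrt6\,e^{-(k-a)^2/(8k)}\,\|f_\infty^o\|_{(\infty)} .$$
Let $N\to\infty$ with $d=o(N^2)$, and consider labels with $\|f_\infty^o\|_{(\infty)}\le1$. The largest discrepancy between the two learners tends to 0 if $k\ge d/2+(2+\delta)N$. By Theorem V.1, it is at least $1-o(1)$ if $k\le d/2+(2-\delta)N$.

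### B. Non-negativity on unsupervised examples

As in [1, Section VIII-B], impose $f\ge0$ at $N$ points and fit any number of labels $|y_x|\le1$ with the quadratic loss. Since $f=0$ is feasible, $\mathcal E_\infty^o\le\mu/2$. For $1\le\mu\le1/\varepsilon$, Proposition II.2 gives
$$\sup_x|f_k^o(x)-f_\infty^o(x)|^2\le11\,\mu^{3/2}\varepsilon^{1/2}.$$
By Theorem III.2 (ii), the weight of the soft constraints enters a sufficient order only through $\log\mu$.

## VII. DISCUSSION

The truncation proposed in [1] is faithful uniformly over the positions of the examples, but its order must grow with the number of points that carry hard constraints. For $d=o(N^2)$, a learner of order $k$ imitates the Gaussian one on up to $N\approx k/2-d/4$ such points, and in general on no more.

Two questions remain. First, we have not determined the second-order term of $a(N,d)$. The inequality $a(N,d)\le d/2+2N$, if true, would remove the logarithm from Corollary IV.3. Second, our lower bounds use collinear points. For $d\ge2$, points that fill a region may need a smaller order, which we have not determined.

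## APPENDIX: TECHNICAL LEMMAS AND PROOFS

We write $\mathrm{Van}(x):=\prod_{j<l}(x_l-x_j)$, and $Z$ denotes a standard Gaussian vector. A GUE matrix is a random $N\times N$ Hermitian matrix $H$ with density proportional to $e^{-\operatorname{tr}H^2/2}$. The first lemma gathers known results.

**Lemma A.1.** *(i) (Harish-Chandra–Itzykson–Zuber formula [12], [13].) Let $D=\mathrm{diag}(x_1,\dots,x_N)$ have distinct real entries, let $H$ be Hermitian with distinct eigenvalues $\xi_1,\dots,\xi_N$, and let $U$ be a Haar unitary matrix. Then, for a constant $b_N\neq0$,*
$$\mathbb E_U\,e^{i\operatorname{tr}(UDU^*H)}=b_N\frac{\det[e^{ix_j\xi_l}]}{\mathrm{Van}(x)\mathrm{Van}(\xi)} .$$

*(ii) ([14].) The unordered eigenvalues of a GUE matrix have density proportional to $\mathrm{Van}(\xi)^2$ with respect to $\nu_N$, and $\mathbb E\operatorname{tr}e^{hH}=M_N(h)$.*

*(iii) ([15, Theorem 4.6.1].) For $N\times N$ Hermitian matrices $X_l$,*
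$$\mathbb E\,\lambda_{\max}\Big(\sum_lZ_lX_l\Big)\le\Big(2\Big\|\sum_lX_l^2\Big\|\log N\Big)^{1/2}.$$

*(iv) (Entropy inequality.) For probability measures $P,Q$ and a $P$-integrable $F$, one has $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.*

**Lemma A.2.** *Let $p\in\mathcal T_{N,d}$ and $a:=a(N,d)$. Then $\mathbb E_pe^{\tau t}\le(1-\tau)^{-a}$ for $0\le\tau<1$, and $\mathbb P_p\{t>x\}\le e^{a-x}(x/a)^a$ for $x\ge a$.*

*Proof.* Reweight $\mathbb P_p$ by $e^{\tau t}$ and normalize. Under the new law, $\sqrt{1-\tau}\,\xi$ has the law $\mathbb P_q$, where $q\in\mathcal T_{N,d}$ is a multiple of $p(\cdot/\sqrt{1-\tau})$. Hence
$$\frac{d}{d\tau}\log\mathbb E_pe^{\tau t}=\frac{\mathbb E_q\,t}{1-\tau}\le\frac a{1-\tau}.$$
Integration gives the first bound. Markov's inequality with $\tau=1-a/x$ gives the second. ∎

**Proof of Proposition II.2.** (i) Since $R_k\ge1$, we have $\mathcal E_k\le\mathcal E_\infty$. For the other inequality we use Aronszajn's decomposition [16] for the sum of kernels $g_\infty+(g_k-g_\infty)$.

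Let $u\in\mathcal H_k$ be represented by $\varphi$ in (2). Write $u=u_1+u_2$, where $u_1$ and $u_2$ are represented by $\varphi/R_k$ and $\varphi(R_k-1)/R_k$. Set
$$A^2:=\int\frac{|\varphi|^2}{R_k^2}\,d\nu_d,\qquad B^2:=\int\frac{|\varphi|^2(R_k-1)}{R_k^2}\,d\nu_d .$$
Then $A=\|u_1\|_{(\infty)}$ and $A^2+B^2=\|u\|_{(k)}^2$. On any set of at most $N$ points, the Cauchy–Schwarz inequality gives, for real $c$,
$$\Big|\sum_jc_ju_2(x_j)\Big|^2\le B^2\,c^\top(G_k-G_\infty)c\le\varepsilon B^2\,c^\top G_\infty c .$$
Taking a single point shows that $\sup|u_2|\le\sqrt\varepsilon B$. Taking $\mathcal X_H$ shows that the minimum-norm interpolant $u_3\in\mathcal H_\infty$ of $u_2$ on $\mathcal X_H$ satisfies $\sup|u_3|\le\|u_3\|_{(\infty)}\le\sqrt\varepsilon B$. Thus $\tilde u:=u_1+u_3$ equals $u$ on $\mathcal X_H$, and
$$\|\tilde u\|_{(\infty)}\le\sqrt{1+\varepsilon}\,\|u\|_{(k)},\qquad\sup|\tilde u-u|\le2\sqrt\varepsilon\,\|u\|_{(k)} .$$

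Applying this to each component of a feasible $f$ gives a feasible $\tilde f\in\mathcal H_\infty^n$. Write $2\mathcal E_k(f)=\|f\|_{(k)}^2+S(f)^2$ with $S\ge0$. The assumption on $V$ yields $S(\tilde f)\le S(f)+2\sqrt{\mu\varepsilon}\|f\|_{(k)}$. The triangle inequality in $\mathbb R^2$ then gives $\mathcal E_\infty(\tilde f)\le\rho\,\mathcal E_k(f)$.

(ii) The function $f_\infty^o$ is feasible at order $k$. By strong convexity and (i),
$$\tfrac12\|f_\infty^o-f_k^o\|_{(k)}^2\le\mathcal E_k(f_\infty^o)-\mathcal E_k^o\le(1-1/\rho)\,\mathcal E_\infty^o .$$
The claim follows from $|f(x)|^2\le g_k(0)\|f\|_{(k)}^2$ and $g_k(0)\le\kappa\le\rho$. ∎

**Proof of Theorem III.2.** (i) The derivative $(\log R_k)'(t)=t^k/(k!\,e_k(t))$ is increasing and lies in $[0,1]$. Hence $R_k$ is increasing and convex. The claim follows from (3) and Jensen's inequality.

(ii) Fix $p\in\mathcal T_{N,d}$. Since $\mathrm{Poi}(k)$ has median $k$, we have $R_k(k)\le2$. Therefore, for $t\le k$ and $\tau\ge0$,
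$$R_k(t)-1\le2\,\mathbb P\{\mathrm{Poi}(t)>k\}\le2e^{\tau t}(1+\tau)^{-k}.$$
Take $\tau=(k-a)/(k+a)$. Lemma A.2 and the inequality $(1-\tau)\log(1-\tau)+(1+\tau)\log(1+\tau)\ge\tau^2$ give
$$\mathbb E_p[R_k(t)-1;\,t\le k]\le2(1-\tau)^{-a}(1+\tau)^{-k}\le2e^{-(k-a)^2/(4k)}.\tag{6}$$

We turn to $t>k$. The function $te_k'(t)/e_k(t)$ is increasing, because $e_k$ has positive coefficients. By $e_k(k)\ge e^k/2$ and Stirling's bound, its value at $t=k$ is
$$k\left(1-\frac{k^k}{k!\,e_k(k)}\right)\ge k-\frac{2k}{\sqrt{2\pi k}}\ge m:=k-\sqrt k .$$
Hence $R_k(t)\le\psi(t):=2e^{t-k}(k/t)^m$ for $t\ge k$. Put
$$b:=m-a\ge2\sqrt k,\qquad\varepsilon_0:=e^{a-k}(k/a)^a\le e^{-(k-a)^2/(2k)}.$$
By Lemma A.2, $\psi(x)\mathbb P_p\{t>x\}\le2\varepsilon_0(k/x)^b$ for $x\ge k$. Since $\psi'(x)=(1-m/x)\psi(x)\ge0$, integration by parts gives
$$\mathbb E_p[R_k(t);\,t>k]\le2\varepsilon_0\left(1+\int_k^\infty\Big(1-\frac mx\Big)\Big(\frac kx\Big)^bdx\right)=2\varepsilon_0\left(1+\frac k{b(b-1)}+\frac{\sqrt k}b\right)\le4\varepsilon_0 .$$
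Adding (6) proves (ii).

(iii) Recall that $a\ge1/2$. If $(k-a)/\sqrt a\to\infty$, then $(k-a)/\sqrt k\to\infty$, and (ii) applies. Otherwise $k\le a+K\sqrt a$ along a subsequence, for some $K>0$. By the central limit theorem, $\mathbb P\{\mathrm{Poi}(a)>a+K\sqrt a\}$ is bounded away from 0 on $a\ge1/2$. By (i), $\kappa$ does not tend to 1. ∎

**Proof of Theorem IV.1.** (i) We pass to a matrix model, as is customary for random matrices with an external source [17]. Consider the probability density $\frac1{N!}|\det[p_j(\xi_l)]|^2$ with respect to $\nu_N$. Its one-dimensional marginals are $\frac1N\sum_j|p_j|^2$, and it is proportional to $|\det[e^{ix_j\xi_l}]|^2$. By Lemma A.1 (i) and (ii), it is the eigenvalue density of a GUE matrix $H$ reweighted by
$$\left|\mathbb E_U\,e^{i\operatorname{tr}(UDU^*H)}\right|^2=\mathbb E_Y\,e^{i\operatorname{tr}(YH)} .$$
Here $Y:=U_1DU_1^*-U_2DU_2^*$, with independent Haar unitary matrices $U_1,U_2$.

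For an entire function $F$ of at most exponential growth, shifting the contour in the Gaussian integral gives
$$\mathbb E_H\left[F(H)e^{i\operatorname{tr}(YH)}\right]=e^{-\operatorname{tr}Y^2/2}\,\mathbb E_HF(H+iY).$$
Using this with $F(H)=\operatorname{tr}e^{hH}$ and with $F=1$, we obtain
$$\sum_j\mathbb E_{p_j}e^{h\xi}=\frac{\mathbb E_Y\left[e^{-\operatorname{tr}Y^2/2}\,\mathbb E_H\operatorname{tr}e^{h(H+iY)}\right]}{\mathbb E_Y\left[e^{-\operatorname{tr}Y^2/2}\right]}.\tag{7}$$
The right-hand side is an average with positive weights.

Let $v_1,\dots,v_N$ be an orthonormal basis in which $H+iY$ is triangular. The eigenvalues of $H+iY$ have real parts $v_j^*Hv_j$. By Jensen's inequality,
$$\left|\operatorname{tr}e^{h(H+iY)}\right|\le\sum_je^{h\,v_j^*Hv_j}\le\sum_jv_j^*e^{hH}v_j=\operatorname{tr}e^{hH}.$$
So (7) is at most $M_N(h)$. If $D\to0$, then $Y\to0$ uniformly, and (7) tends to $M_N(h)$ by dominated convergence.

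(ii) Rotate the coordinates so that $h$ points along the first axis. For fixed $\xi_2,\dots,\xi_d$, the function $p$ is a sum of at most $N$ imaginary exponentials in $\xi_1$. By (i),
$$\int|p|^2e^{|h|\xi_1}\,d\nu_1(\xi_1)\le M_N(|h|)\int|p|^2\,d\nu_1(\xi_1).$$
Integration over the other variables gives the first inequality. The second follows from $\binom N{j+1}\le N^{j+1}/j!$ and $\sum_ju^{2j}/(j!)^2\le e^{2u}$ for $u\ge0$. ∎

**Proof of Theorem IV.2.** Let $a:=a(N,d)$ and $\beta:=a-d/2$. By (5), $\beta$ is finite.

*Upper bound.* The argument borrows two ideas. One is to control conditional means through the Gaussian width of their range, as in Eldan's mean-field theory [18]. The other is to bound the gain from an adaptively chosen direction by a mutual information, as in Russo and Zou [19].

The points $x_j$ span a subspace of dimension at most $N$. Under $\mathbb P_p$, the component of $\xi$ orthogonal to it is standard Gaussian. We may therefore assume $d\le N$.

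Let $\xi$ have the law $\mathbb P_p$, let $Z$ be independent of $\xi$, and set
$$Y:=\frac{\xi+Z}{\sqrt2},\qquad Y':=\frac{\xi-Z}{\sqrt2},\qquad m(y):=\mathbb E[Y'\mid Y=y].$$
Since $Y=Y'+\sqrt2Z$,
$$\mathbb E_p\,t-\frac d2=\mathbb E[Y\cdot Y']=\mathbb E[Y\cdot m(Y)]=\mathbb E|m(Y)|^2+\sqrt2\,\mathbb E[Z\cdot m(Y)].\tag{8}$$
The pair $(Y,Y')$ has density $|p((y+y')/\sqrt2)|^2$ with respect to $\nu_d\otimes\nu_d$. Hence, given $Y=y$, the law of $Y'$ is $\mathbb P_{q_y}$ for a unit vector $q_y$ of
$$W:=\mathrm{span}\{e^{ix_j\cdot\xi/\sqrt2}\}\subset L^2(\nu_d).$$
This space has dimension $N$ and does not depend on $y$.

We first bound the last term of (8). Let $X_l$ be the compression to $W$ of multiplication by $\xi_l$. It is Hermitian, and $m_l(y)=\langle X_lq_y,q_y\rangle$. Every unit vector $q\in W$ satisfies $\sum_l\|X_lq\|^2\le\mathbb E_q|\xi|^2\le2a$. Moreover, $Z\cdot m(Y)\le\lambda_{\max}(\sum_lZ_lX_l)$ pointwise. By Lemma A.1 (iii),
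$$\sqrt2\,\mathbb E[Z\cdot m(Y)]\le\sqrt{8a\log N}.\tag{9}$$

For the other term, let $Q$ be the law of $Y'$ and $\mathcal D(y):=\mathrm{KL}(\mathbb P_{q_y}\|Q)$. Let $K$ be the sum of the squared moduli of an orthonormal basis of $W$. Then $\Pi:=K\nu_d/N$ is a probability measure and $|q_y|^2\le K$. Therefore
$$\mathbb E\,\mathcal D(Y)=\mathbb E\,\mathrm{KL}(\mathbb P_{q_Y}\|\Pi)-\mathrm{KL}(Q\|\Pi)\le\log N .$$
By (5), $\log\mathbb Ee^{h\cdot Y'}\le\log N+\sqrt{2N}|h|+|h|^2/2$. So Lemma A.1 (iv) gives, for all $y$ and $h$,
$$h\cdot m(y)\le\mathcal D(y)+\log N+\sqrt{2N}|h|+|h|^2/2 .$$
Optimizing over $h$ yields $|m(y)|\le\sqrt{2N}+\sqrt{2\mathcal D(y)+2\log N}$. By Minkowski's inequality,
$$\mathbb E|m(Y)|^2\le\left(\sqrt{2N}+2\sqrt{\log N}\right)^2.\tag{10}$$

Insert (9) and (10) into (8), and take the supremum over $p$:
$$\beta\le\left(\sqrt{2N}+2\sqrt{\log N}\right)^2+\sqrt{8(\beta+N/2)\log N}.$$
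This implies $\beta=O(N)$. Substituting that estimate on the right gives $\beta\le2N+C\sqrt{N\log N}$.

*Lower bound.* It suffices to use sums that depend on $\xi_1$ only, so let $d=1$. As $\beta\ge0$, we may assume $N\ge8$. Every polynomial $q$ of degree less than $N$ is the limit, as $h\to0$, of the $N$-term sums $q((e^{ih\xi}-1)/(ih))$. These are dominated by a fixed polynomial in $|\xi|$. Hence $a\ge\mathbb E_q\,t$ whenever $q$ has unit norm.

The orthonormal Hermite polynomials satisfy $\xi\phi_j=\sqrt{j+1}\,\phi_{j+1}+\sqrt j\,\phi_{j-1}$. Let $M:=\lceil N^{1/3}\rceil$, and let $q$ be the normalization of $\sum_{j=1}^{M-1}\sin(\pi j/M)\,\phi_{N-j}$. Then $\mathbb E_q\,\xi\ge2\sqrt{N-M}\cos(\pi/M)$, and so
$$a\ge\tfrac12(\mathbb E_q\,\xi)^2\ge2N-2M-2\pi^2N/M^2 .\qquad∎$$

**Proof of Corollary IV.3.** Theorem III.2 (ii) gives $k_\varepsilon\le a+C_\varepsilon\sqrt a$. If $k_\varepsilon<a$, then Theorem III.2 (i) and Chebyshev's inequality give $(a-k_\varepsilon)^2\le(1+\varepsilon)a$. Theorem IV.2 completes the proof. ∎

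**Proof of Theorem IV.4.** Since $a\ge2N-CN^{1/3}$, Theorem III.2 (i) and the central limit theorem give $\liminf\kappa\ge1/\Phi(s)$.

For the converse, let $p\in\mathcal T_{N,d}$. The constants below do not depend on $p$. For $0\le\tau<1$, write $e^{\tau t}=\mathbb E_Ze^{\sqrt\tau Z\cdot\xi}$ and apply (5). With $(\cdot)_j$ denoting the rising factorial,
$$\mathbb E_pe^{\tau t}\le(1-\tau)^{-d/2}\sum_{j=0}^{N-1}\binom N{j+1}\frac{(d/2)_j}{j!}\Big(\frac{2\tau}{1-\tau}\Big)^j\le\frac{N^{d+1}}{(1-\tau)^{d/2}}\Big(\frac{1+\tau}{1-\tau}\Big)^N .$$
The last step uses $(d/2)_j/j!\le N^d$ and $\binom N{j+1}\le N\binom{N-1}j$.

For $x\ge2N$, choose $\tau=\tau(x):=\sqrt{1-2N/x}$, so that $1-\tau\ge N/x$. Markov's inequality gives
$$\mathbb P_p\{t>x\}\le N^{d+1}(x/N)^{d/2}e^{-I(x)},\qquad I(x):=\tau x-N\log\frac{1+\tau}{1-\tau}.$$
One has $I(2N)=0$ and $I'(x)=\tau(x)$. Furthermore, $R_k'\le R_k\le e^J$, where $J(x):=\log(k!\,e^xx^{-k})$. Since $k=2N+O(\sqrt N)$, Stirling's formula gives $J(2N)=O(\log N)$, and
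$$I'(x)-J'(x)=\tau(1-\tau)-\frac{2N-k}x\ge\frac{N\tau-C\sqrt N}x .$$

Set $x_1:=2N+N^{2/5}$ and $x_2:=2N+2N^{2/5}$. On $[2N,x_1]$ the last expression is at least $-C/\sqrt N$. For $x\ge x_1$ and large $N$, it is at least $cN^{7/10}/x$. Consequently,
$$\int_{x_2}^\infty R_k'(x)\,\mathbb P_p\{t>x\}\,dx\le N^{C}\int_{x_2}^\infty(x/x_1)^{d/2-cN^{7/10}}dx\le N^{C'}e^{-c'N^{1/10}}.$$
By (3), $\kappa\le R_k(x_2)+o(1)$. The central limit theorem gives $R_k(x_2)\to1/\Phi(s)$. ∎

**Proof of Theorem V.1.** We place the segment on the first axis, centered at 0, and identify its points with real numbers $x_1,\dots,x_N$. The positive constants $c_1,c_2,\alpha$ depend only on $\delta$, and $N$ is large in terms of $\delta$.

*Step 1: reduction to a weight on the line.* Let
$$w(s):=\int R_k(s+|\xi'|^2/2)\,d\nu_{d-1}(\xi'),$$
with $w:=R_k$ if $d=1$. This function is increasing, and $w(0)\ge1$. For $p(\xi)=\sum_jv_je^{ix_j\xi}$ with real $v$, one has $v^\top G_kv=\int|p|^2w(\xi^2/2)\,d\nu_1$.

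Put $b:=(d-1)/2$. For $d\ge2$,
$$e^{-s}w(s)=\frac1{\Gamma(b)}\int_0^\infty\frac{u^{b-1}\,du}{e_k(s+u)},\qquad g_k(0)=\frac1{\Gamma(b+\frac12)}\int_0^\infty\frac{u^{b-1/2}\,du}{e_k(u)}.\tag{11}$$
Since $e_k(\lambda u)\le\lambda^ke_k(u)$ for $\lambda\ge1$, rescaling $u$ shows that $s^{k-b}e^{-s}w(s)$ is non-decreasing. The same holds for $d=1$. Let $s_0:=(2-\delta)N+\frac12\ge k-b$. For $s\ge s_0$,
$$w(s)\ge w(0)\,e^{s-s_0}(s_0/s)^{s_0}\ge w(0)\,e^{(s-s_0)^2/(2s)}.$$
Therefore
$$w(\xi^2/2)\ge e^{c_1N}w(0)\quad\text{for }\xi\ge(2-\delta/4)\sqrt N.\tag{12}$$

We also need, with an absolute constant $C$,
$$g_k(0)\le C\sqrt N\,w(0).\tag{13}$$
For $d=1$ this follows from $g_k(0)\le g_1(0)=\sqrt\pi$. For $d\ge2$, compare the second integral in (11) with the first at $s=0$. Over $(0,2k)$, their ratio is at most $\sqrt{2k}$. Over $(2k,\infty)$ it is at most $4\sqrt{2k}$, because $u^k/k!\le e_k(u)\le2u^k/k!$ there and $k-b\ge1$. Now (13) follows from $\Gamma(b)/\Gamma(b+\frac12)\le C/\sqrt d$ and $k/d\le3N$.

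*Step 2: an entire function that is small on an arc.* Normalize $v$ by $v^\top G_kv=w(0)$, so that $\int|p|^2d\nu_1\le1$. Consider the Bargmann transform
$$B(z):=\int p(\xi)e^{z\xi-z^2/2}\,d\nu_1(\xi)=\sum_jv_je^{-x_j^2/2}e^{ix_jz}.$$
By the Cauchy–Schwarz inequality,
$$|B(z)|^2\le e^{|z|^2}\,\mathbb E\left[\frac{w(0)}{w((Z+2\operatorname{Re}z)^2/2)}\right].$$
Thus $|B(z)|\le e^{|z|^2/2}$ everywhere. If $\operatorname{Re}z\ge(1-\delta/16)\sqrt N$, then by (12) the expectation is at most $e^{-c_1N}+e^{-\delta^2N/128}$. For such $z$,
$$|B(z)|\le e^{|z|^2/2-c_2N}.\tag{14}$$

Let $\omega$ be the harmonic measure, in the annulus $1<|\zeta|<2$, of the arc
$$\mathcal A:=\{|\zeta|=1,\ \operatorname{Re}\zeta\ge1-\delta/32\}.$$
Comparison with a multiple of $\log|\zeta|$ gives $\omega(\zeta)\ge\alpha(|\zeta|-1)$ for $1<|\zeta|\le3/2$. We now fix
$$\eta:=\min\Big\{\frac\delta{64},\frac{c_2\alpha}8\Big\},\qquad c:=\frac{\eta^2}{24},\qquad\ell:=c\sqrt N,\qquad r:=(1-2\eta)\sqrt N,\qquad x^*:=(1+\eta)r .$$
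Then $|x_j|\le\ell$ and $\sqrt N/2\le r\le x^*\le(1-\eta)\sqrt N$. Moreover, (14) holds on $r\mathcal A$.

*Step 3: growth on the outer circle.* Let $\Lambda(F):=\sum_jv_je^{-x_j^2/2}F(x_j)$. The generating function of the Hermite polynomials gives
$$|\Lambda(x^m)|=|B^{(m)}(0)|=\sqrt{m!}\,\Big|\int p\,\phi_m\,d\nu_1\Big|\le\sqrt{m!}.$$
Hence
$$\Big|\Lambda\Big(\prod_{j\le m}(x-x_j)\Big)\Big|\le\sum_{l=0}^m\binom ml\ell^l\sqrt{(m-l)!}\le\sqrt{m!}\,e^{\ell\sqrt m}.$$
In $B(z)=\Lambda(e^{izx})$, replace $e^{izx}$ by its Newton interpolation polynomial at $x_1,\dots,x_N$. By the Hermite–Genocchi formula, the divided difference of order $m$ has modulus at most $|z|^me^{\ell|z|}/m!$. So, for $|z|=2r\ge\sqrt N$,
$$|B(z)|\le e^{3cN}\sum_{m<N}\frac{|z|^m}{\sqrt{m!}}\le Ne^{3cN}\frac{(2r)^N}{\sqrt{N!}}\le Ne^{3cN}2^Ne^{r^2/2}.$$

*Step 4: the truncated solution.* The function
$$U(\zeta):=\log|B(r\zeta)|-N\log|\zeta|-r^2/2$$
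is subharmonic away from 0. By Steps 2 and 3, it is at most $3cN+\log N$ on the boundary of the annulus and at most $-c_2N$ on $\mathcal A$. The maximum principle gives
$$U(-i(1+\eta))\le3cN+\log N-c_2\alpha\eta N .$$
We also have $N\log(1+\eta)-((x^*)^2-r^2)/2\le\eta(N-r^2)\le4\eta^2N$. Since $c_2\alpha\eta\ge8\eta^2$,
$$\Big|\sum_jv_j\,g_\infty(x_j-x^*)\Big|=e^{-(x^*)^2/2}|B(-ix^*)|\le Ne^{-3\eta^2N}.$$
The supremum of the left-hand side over all $v$ with $v^\top G_kv=w(0)$ equals $\sqrt{w(0)}\,\|f_k^o\|_{(k)}$. By (13),
$$\sup|f_k^o|\le\sqrt{g_k(0)}\,\|f_k^o\|_{(k)}\le CN^{5/4}e^{-3\eta^2N}\le e^{-cN}.$$

*Step 5: the Gaussian solution.* The function $f_\infty^o$ is the orthogonal projection of the unit vector $g_\infty(\cdot-x^*)$ onto the span of the $g_\infty(\cdot-x_j)$. Hence its norm is at most 1, and $1-f_\infty^o(x^*)$ is the squared distance to that span. On the axis, $g_\infty$ has the feature map $x\mapsto e^{-x^2/2}(x^m/\sqrt{m!})_{m\ge0}$. We bound the distance by applying Lagrange interpolation at $x_1,\dots,x_N$ to each monomial $x^m$.

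The error at $x^*$ vanishes for $m<N$. For $m\ge N$, it equals $\prod_j(x^*-x_j)$ times the complete homogeneous symmetric polynomial of degree $m-N$ in $x_1,\dots,x_N,x^*$. Its modulus is therefore at most
$$(x^*+\ell)^N(x^*)^{m-N}(1-\ell/x^*)^{-N}\le e^{6cN}(x^*)^m .$$
Summing the squared errors and applying the Chernoff bound, we conclude that
$$1-f_\infty^o(x^*)\le e^{12cN}\,\mathbb P\{\mathrm{Poi}((x^*)^2)\ge N\}\le e^{12cN-(\sqrt N-x^*)^2}\le e^{-12cN}.\qquad∎$$
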